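\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\Diff}{\mathrm{Diff}_0}

\begin{document}

\title[Optimal homeomorphisms that are not limits of flows]
{Optimal transport homeomorphisms that are not uniform limits of flows, and the H\"older exponent $2/3$}
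\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a continuous $W_2$-optimal transport map on a closed Riemannian manifold is a uniform limit of flows of a neural ODE, as Scagliotti and Farinelli proved for smooth positive densities on smooth uniformly convex domains of $\R^n$.
For every $n\geq5$ we construct a smooth metric on $\TT^{n-2}\times\Sp^2$ and two smooth positive densities whose optimal map is a homeomorphism, is of class $C^{0,2/3}$ together with its inverse, and is not homotopic to the identity. It therefore lies at a positive uniform distance from all flows.
The exponent cannot be raised. On every closed Riemannian manifold, with no assumption on the curvature, an optimal homeomorphism of class $C^{0,\alpha}$ with $\alpha>2/3$ avoids the cut locus, is isotopic to the identity, and is a uniform limit of flows of any linear-control system with the Lie algebra strong approximating property.
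For the avoidance of the cut locus, the exponent is sharp in every dimension $n\geq2$.

\medskip\noindent
\textbf{Keywords:} Optimal transport, Linear-control neural ODEs, Cut locus, Isotopy.

\medskip\noindent
\textbf{Mathematics Subject Classification:} 49Q22, 53C22, 93B05, 35J96.
\end{abstract}

\maketitle

\section*{Introduction}
\renewcommand{\theequation}{I.\arabic{equation}}

This paper concerns the range of optimal transport maps that can be approximated uniformly by flows. Let $M$ be a Riemannian manifold, let $F_1,\ldots,F_k$ be smooth vector fields on $M$, and let $\Phi_u$ be the time-one flow of the linear-control neural ODE
\begin{equation}\label{eq:system}
\dot x(t)=\sum_{i=1}^k u_i(t)F_i(x(t)),\qquad u\in\U:=L^2([0,1],\R^k).
\end{equation}
Scagliotti and Farinelli \cite{SF} considered the $W_2$-optimal map $T$ between smooth positive densities on bounded, smooth, uniformly convex domains of $\R^n$. They showed that $T$ is the restriction of a diffeomorphism isotopic to the identity \cite[Proposition~2.2]{SF}. From the controllability theorem of Agrachev and Sarychev \cite{AS} they deduced that, for suitable fields, $T$ is a uniform limit of flows $\Phi_u$ \cite[Corollary~2.3]{SF}.

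A uniform limit of flows is continuous. On a convex body of $\R^n$ nothing more is required of the optimal map (Remark~\ref{rmk:euclid}). The theorem of Agrachev and Sarychev holds on manifolds, and there too the optimal map moves each point along a minimizing geodesic, in such a way that no two points collide. One might thus expect that sliding the points back along these geodesics deforms every optimal homeomorphism into the identity, and that the results of \cite{SF} extend to all such maps.

We show that this is false, and we find the H\"older exponent at which it becomes true. In Theorem~\ref{thm:main} we construct, for each $n\geq5$, a smooth metric on $\TT^{n-2}\times\Sp^2$ and measures $\mu,\nu$ with smooth positive densities, whose optimal map $T$ is a homeomorphism with $T,T^{-1}\in C^{0,2/3}$ and is \emph{not homotopic to the identity}. There is $c_0>0$ such that every Lipschitz map $\Phi$ homotopic to the identity satisfies
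\begin{equation}\label{eq:intro_bounds}
\sup_{M} d(\Phi,T)\geq c_0,\qquad
\int_M d(\Phi,T)^2\,d\mu\geq c_0\,\mathrm{Lip}(\Phi)^{-3}.
\end{equation}
These bounds apply to \eqref{eq:system} for all choices of the fields, and equally to nonlinear or state-dependent controls. In the opposite direction, Theorem~\ref{thm:positive} states that on any closed Riemannian manifold an optimal homeomorphism of class $C^{0,\alpha}$, $\alpha>2/3$, satisfies
\begin{equation}\label{eq:stay}
T(x)\notin\Cut(x)\qquad\text{for every }x\in M.
\end{equation}
As a consequence it is isotopic to the identity, and it is a uniform limit of flows $\Phi_u$ under the hypothesis of \cite{AS} on the fields. Hence the exponent $2/3$ is sharp for the approximation problem in every dimension $n\geq5$. For \eqref{eq:stay} it is sharp in every dimension $n\geq2$ (Theorem~\ref{thm:surface}).

The exponent comes from two estimates on the second differences, with step $h$, of the Kantorovich potential. At a point where \eqref{eq:stay} fails they are at least of order $h^{4/3}$ in some direction. On the other hand, the potential solves an eikonal equation with a $C^{0,\alpha}$ right-hand side. At the lowest point where \eqref{eq:stay} fails, this bounds them by $h^{1+\alpha/2}$. For the example, we first build an optimal homeomorphism of a torus whose displacement interpolation opens a hole and then closes it. We then lift it to a sphere bundle, with a connection that twists the fibers while the hole passes by.

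Normalizing flows on manifolds are studied in \cite{MN}, and parametrizations of Riemannian optimal maps in \cite{CAL,MCMB}. The isotopy result of \cite{SF} is used in \cite{CV} for systems with feedback controls, and rates of approximation by flows are investigated in \cite{CLLS}. On a general manifold, the optimal map between smooth positive densities may be discontinuous \cite{Loe,FRV}, which already rules out uniform approximation. The obstruction found here is topological, and it occurs when the map is a homeomorphism.

Condition \eqref{eq:stay} is known as the \emph{stay-away property}. Under bounds on the densities it has been proved in particular geometries, among them round spheres \cite{DL}, nonfocal manifolds satisfying a strong Ma--Trudinger--Wang condition \cite{LV}, and products of spheres \cite{FKM}. The preprint \cite{OAI} obtains bi-H\"older optimal homeomorphisms from the weak Ma--Trudinger--Wang condition, allowing conjugate cut points. On an arbitrary closed manifold, \eqref{eq:stay} holds almost everywhere \cite{CMS}, and the optimal map between smooth positive densities is smooth outside a closed null set \cite{DF}. We are not aware of an earlier optimal homeomorphism that is not homotopic to the identity, nor of a derivation of \eqref{eq:stay} from H\"older regularity on a general manifold.

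Several of our tools are borrowed. Lemma~\ref{lem:cut} quantifies the second variation argument of \cite[Proposition~2.5]{CMS}. Bounding second differences by shifting a minimizing curve is the usual route to semiconcavity \cite{CS}. The description of a transport by its potential at an intermediate time follows \cite{BB}, and Riemannian submersions were used in optimal transport in \cite{KM}.

The plan is the following.\\
Section~\ref{sec:prel} lists the known results that we use.\\
Section~\ref{sec:positive} treats the exponents above $2/3$.\\
Section~\ref{sec:surface} contains the construction on the two-dimensional torus. An elementary lemma on the pendulum is postponed to Appendix~\ref{app}.\\
Section~\ref{sec:twist} lifts this construction and proves \eqref{eq:intro_bounds}.

\renewcommand{\theequation}{\thesection.\arabic{equation}}

\section{Preliminaries and Notations}\label{sec:prel}

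\subsection{Optimal transport on a closed manifold}
Throughout, $M$ is a smooth, closed, connected Riemannian manifold with distance $d$, and $c:=d^2/2$. We have $y\in\Cut(x)$ if and only if $x$ and $y$ are joined by two minimizing geodesics, or are conjugate along one. Such pairs form a closed subset of $M\times M$ disjoint from the diagonal. On its complement, the initial velocity $\exp_x^{-1}y$ of the minimizing geodesic is smooth in $(x,y)$.

\begin{defn}
A homeomorphism $T:M\to M$ is \emph{optimal} if there are continuous functions $\varphi,\chi:M\to\R$ such that
\begin{equation}\label{eq:dual}
\chi(y)-\varphi(x)\leq c(x,y)\quad\text{for all }x,y\in M,\qquad\text{with equality if }y=T(x).
\end{equation}
\end{defn}

By Kantorovich duality \cite[Theorem~5.10]{Vi}, this holds if and only if $T$ is a $W_2$-optimal map from $\mu$ to $T_\#\mu$ for one, and then for every, probability measure $\mu$ of full support. If $\mu$ is absolutely continuous, the optimal map is unique up to null sets \cite{McC}. The function $\varphi=\max_y\,[\chi(y)-c(\cdot,y)]$ is Lipschitz. We write
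\[
d_T(x):=d(x,T(x)).
\]

\begin{lemma}\label{lem:known}
Let $T$ be an optimal homeomorphism.
\begin{enumerate}
\item[(i)] If $\varphi$ is differentiable at $x$, then $t\mapsto\exp_x(t\nabla\varphi(x))$, $t\in[0,1]$, is the only minimizing geodesic from $x$ to $T(x)$. In particular $|\nabla\varphi|=d_T$ almost everywhere.
\item[(ii)] There is $C>0$ such that any two minimizing geodesics $\gamma_1,\gamma_2:[0,1]\to M$ with $\gamma_i(1)=T(\gamma_i(0))$ satisfy, for all $t_0\in(0,1)$,
\[
\sup_{t\in[0,1]}d(\gamma_1(t),\gamma_2(t))\leq\frac{C}{\min\{t_0,1-t_0\}}\,d(\gamma_1(t_0),\gamma_2(t_0)).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (i) see \cite{McC}. Part (ii) is Mather's shortening lemma \cite[Corollary~8.2]{Vi}.
\end{proof}

\subsection{Linear-control systems on a closed manifold}
Let $\Diff(M)$ be the group of smooth diffeomorphisms that are smoothly isotopic to the identity.

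\begin{assumption}\label{ass}
The fields $F_1,\ldots,F_k$ have the \emph{Lie algebra strong approximating property}: for some $j\geq1$, each vector field of class $C^j$ on $M$ is the uniform limit of a $C^1$-bounded sequence in the Lie algebra generated by $F_1,\ldots,F_k$.
\end{assumption}

\begin{theorem}\label{thm:AS}
Under Assumption~\ref{ass}, each element of $\Diff(M)$ is a uniform limit of flows $\Phi_u$ with $u\in\U$.
\end{theorem}
\begin{proof}
This is \cite[Theorem~5.1]{AS} for a compact manifold.
\end{proof}

\section{Approximability above the exponent $2/3$}\label{sec:positive}

We start with two lemmas. The first one measures the singularity of the cost at a cut point.

\begin{lemma}\label{lem:cut}
If $y\in\Cut(x)$, there are a unit vector $e\in T_xM$ and $c_1>0$ such that, for all small $h>0$,
\[
c(\exp_x(he),y)+c(\exp_x(-he),y)-2c(x,y)\leq-c_1h^{4/3}.
\]
\end{lemma}
\begin{proof}
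Suppose first that two minimizing geodesics $[0,1]\to M$ from $x$ to $y$ have initial velocities $v_1\neq v_2$. The first variation formula gives
\[
c(\exp_x\xi,y)\leq c(x,y)-\langle v_i,\xi\rangle+O(|\xi|^2),\qquad i=1,2.
\]
With $e=(v_1-v_2)/|v_1-v_2|$, the second difference is at most $-h|v_1-v_2|+O(h^2)$.

Otherwise, a minimizing geodesic $\gamma$ from $x$ to $y$ carries a Jacobi field $Y$ with $Y(0)=Y(1)=0$ and with $e:=Y'(0)$ of unit length. Choose a smooth field $W$ along $\gamma$ with $W(0)=e$ and $W(1)=0$, and set
\[
E(h,p):=\frac12\int_0^1\Big|\frac{d}{dt}\exp_{\gamma(t)}\big(pY(t)+hW(t)\big)\Big|^2dt.
\]
Then $E$ is smooth, $E(0,0)=c(x,y)$ and $E(h,p)\geq c(\exp_x(he),y)$. The Hessian of $E$ at the origin is the index form $\mathcal I$ evaluated on $pY+hW$. Integration by parts gives $\mathcal I(Y,Y)=0$ and $\mathcal I(Y,W)=-1$. The terms of odd order cancel in a symmetric difference, so
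\[
E(h,p)+E(-h,-p)-2E(0,0)\leq-2ph+C(h^2+p^4)
\]
near the origin. It suffices to take $p=\theta h^{1/3}$, with $\theta>0$ and $C\theta^3\leq1$.
\end{proof}

The second lemma uses the invertibility of the map.

\begin{lemma}\label{lem:nomin}
If $T$ is an optimal homeomorphism and $T(x)\neq x$, then $x$ is not a local minimum point of $\varphi$.
\end{lemma}
\begin{proof}
Let $y=T(x)$ and $l=d(x,y)$, and let $\gamma$ be a minimizing geodesic from $x$ to $y$. For $0<\e<l$, let $y_\e$ be the point of $\gamma$ at distance $\e$ from $y$. Put $x_\e=T^{-1}(y_\e)$ and $l_\e=d(x_\e,y_\e)$. Since $x_\e\to x$ as $\e\to0$, it is enough to prove that $\varphi(x_\e)<\varphi(x)$. By \eqref{eq:dual},
\begin{align*}
\varphi(x_\e)+\tfrac12l_\e^2&=\chi(y_\e)\leq\varphi(x)+\tfrac12(l-\e)^2,\\
\varphi(x)+\tfrac12l^2&=\chi(y)\leq\varphi(x_\e)+\tfrac12d(x_\e,y)^2.
\end{align*}
If $\varphi(x_\e)\geq\varphi(x)$, the first line gives $l_\e\leq l-\e$. The sum of the two lines gives
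\[
l^2+l_\e^2\leq(l-\e)^2+d(x_\e,y)^2\leq(l-\e)^2+(l_\e+\e)^2=l^2+l_\e^2+2\e(l_\e+\e-l).
\]
Hence $d(x_\e,y)=l_\e+\e=l$. A minimizing geodesic from $x_\e$ to $y_\e$, followed by the last arc of $\gamma$, is then a geodesic of length $l$ that ends like $\gamma$. It coincides with $\gamma$, so $x_\e=x$. This contradicts $y_\e\neq y$.
\end{proof}

\begin{proposition}\label{prop:stay}
Let $T$ be an optimal homeomorphism, and suppose that $d_T$ has a modulus of continuity $\omega$ with $\omega(h)=o(h^{2/3})$ as $h\to0$. Then $T(x)\notin\Cut(x)$ for every $x\in M$. Moreover $\varphi\in C^1(M)$ and $\nabla\varphi(x)=\exp_x^{-1}T(x)$.
\end{proposition}
\begin{proof}
The set $K:=\{x:T(x)\in\Cut(x)\}$ is compact and contains no fixed point of $T$. On $M\setminus K$, the gradient of the Lipschitz function $\varphi$ agrees almost everywhere with the continuous field $\exp_x^{-1}T(x)$. So $\varphi$ is $C^1$ there, and it remains to show that $K$ is empty.

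Suppose it is not, and let $x_0$ minimize $\varphi$ on $K$. The open set $O:=\{\varphi<\varphi(x_0)\}$ is disjoint from $K$, and $x_0\in\overline O$ by Lemma~\ref{lem:nomin}.

\noindent\textbf{Step 1.}
Since $|\nabla\varphi|=d_T$ almost everywhere and $d_T$ is continuous, every Lipschitz curve $\eta:[0,r]\to M$ satisfies
\begin{equation}\label{eq:action}
\varphi(\eta(0))-\varphi(\eta(r))\leq\int_0^rd_T(\eta)|\dot\eta|\,dt\leq\frac12\int_0^r\big(|\dot\eta|^2+d_T(\eta)^2\big)\,dt.
\end{equation}
For $x\in O$, Peano's theorem provides a solution of $\dot\eta=-\nabla\varphi(\eta)$ with $\eta(0)=x$. It stays in the compact set $\{\varphi\leq\varphi(x)\}\subset O$, so it extends to all positive times. Its speed is at most the diameter of $M$, and it achieves equality in \eqref{eq:action}.

\noindent\textbf{Step 2.}
We work in normal coordinates centered at $x_0$. Let $e$ be a unit vector, let $x\in O$ be close to $x_0$, and let $0<h\leq r$ be small. With $\eta$ as in Step~1, put
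\[
\eta_\pm(t):=\eta(t)\pm(1-t/r)he,\qquad t\in[0,r].
\]
We add the inequalities \eqref{eq:action} for $\eta_+$ and $\eta_-$, and subtract twice the equality for $\eta$. The kinetic energy is a smooth function of position and velocity, so its second difference is $O(h^2/r^2)$. That of $d_T^2$ is $O(\omega(2h))$. Therefore
\[
\varphi(x+he)+\varphi(x-he)-2\varphi(x)\leq C\Big(\frac{h^2}{r}+r\,\omega(2h)\Big),
\]
with $C$ independent of $x,e,h,r$. Let $x\to x_0$ and take $r=Nh^{2/3}$, with $N$ fixed but arbitrarily large. We obtain
\[
\limsup_{h\to0}\,h^{-4/3}\big[\varphi(\exp_{x_0}(he))+\varphi(\exp_{x_0}(-he))-2\varphi(x_0)\big]\leq0.
\]

\noindent\textbf{Step 3.}
By \eqref{eq:dual} we have $\varphi\geq\chi(T(x_0))-c(\cdot,T(x_0))$, with equality at $x_0$. For the vector $e$ of Lemma~\ref{lem:cut}, the last bracket is then at least $c_1h^{4/3}$. This is a contradiction.
\end{proof}

We can now extend \cite[Proposition~2.2 and Corollary~2.3]{SF} to closed manifolds.

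\begin{theorem}\label{thm:positive}
Let $T$ be an optimal homeomorphism of a closed connected Riemannian manifold $M$. Assume that $T\in C^{0,\alpha}$ for some $\alpha>2/3$, or only that $d_T$ has a modulus of continuity $o(h^{2/3})$. Then:
\begin{enumerate}
\item[(i)] $T(x)\notin\Cut(x)$ for every $x\in M$;
\item[(ii)] the maps $T_t(x):=\exp_x(t\exp_x^{-1}T(x))$, $t\in[0,1]$, form an isotopy of homeomorphisms from $\Id$ to $T$; if $T$ is a $C^j$ diffeomorphism, $1\leq j\leq\infty$, they form an isotopy of $C^j$ diffeomorphisms;
\item[(iii)] $T$ is a uniform limit of elements of $\Diff(M)$, and, under Assumption~\ref{ass}, of flows $\Phi_u$ with $u\in\U$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Proposition~\ref{prop:stay}. It implies that $(t,x)\mapsto T_t(x)$ is continuous, and of class $C^j$ if $T$ is. For $0<t<1$, Lemma~\ref{lem:known}(ii) shows that $T_t$ is injective with a Lipschitz inverse. It is onto by invariance of domain. When $T_t$ is $C^1$, the Lipschitz bound on the inverse makes its differential invertible. This proves (ii).

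Fix $0<\e<1/2$, and define $Y_t(T_t(x)):=\partial_tT_t(x)$ for $t\in[\e,1-\e]$. For a fixed small $\theta\in(0,\e)$ we have
\[
Y_t(y)=\theta^{-1}\exp_y^{-1}\big(T_{t+\theta}(T_t^{-1}(y))\big).
\]
So $Y$ is continuous and, by Lemma~\ref{lem:known}(ii), Lipschitz in $y$ uniformly in $t$. Its flow from time $\e$ to time $1-\e$ is $T_{1-\e}\circ T_\e^{-1}$. Approximating $Y$ uniformly by smooth fields and using Gr\"onwall's inequality, we see that this map is a uniform limit of elements of $\Diff(M)$. It converges uniformly to $T$ as $\e\to0$. Theorem~\ref{thm:AS} gives the last assertion.
\end{proof}

\begin{remark}
No regularity of $T^{-1}$ beyond continuity was used, and no hypothesis on the densities. Invertibility cannot simply be dropped. If $\dim M\geq1$, a constant map is smooth and is optimal onto a Dirac mass, and it violates (i).
\end{remark}

\begin{remark}\label{rmk:euclid}
There is no such threshold in Euclidean space. Let $\varphi_0$ be convex and Lipschitz on $\R^n$, and suppose that $\nabla\varphi_0$ extends from the interior of a convex body to a continuous map $T$ on that body. Place the origin in the interior, and let $\varphi_\e$ be a mollification of $\varphi_0$. The maps $x\mapsto\nabla\varphi_\e(\lambda x)+\e x$ converge uniformly to $T$ on the body, as $\e\to0$ and then $\lambda\uparrow1$. Each is the gradient of a smooth function whose Hessian lies between two positive multiples of the identity. Linear interpolation joins it to $\Id$ through diffeomorphisms, as in \cite{SF}, so \cite[Theorem~2.1]{SF} applies to it.
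\end{remark}

\section{An optimal homeomorphism that meets the cut locus}\label{sec:surface}

Here we show that Proposition~\ref{prop:stay} fails on a surface when $o(h^{2/3})$ is replaced by $O(h^{2/3})$. We prescribe the velocities at the midpoints of the trajectories, and we correct them so that the densities become smooth. We then check that the resulting map is an optimal homeomorphism.

A smooth function is \emph{flat} on a set if it vanishes there with all its derivatives. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants.

\subsection{The surface and its geodesics}
For a length $\ell$ to be chosen, let $B:=(\R/\ell\ZZ)\times(\R/2\pi\ZZ)$, with coordinates $(s,z)$ and metric
\[
\frac{ds^2}{q(z)}+dz^2,\qquad q(z):=3-2\cos z\in[1,5].
\]
The reflection $(s,z)\mapsto(s,-z)$ is an isometry, and we put $B^+:=\{0\leq z\leq\pi\}$. Along a geodesic the momentum $a=\dot s/q(z)$ is constant, and $\ddot z=-a^2\sin z$. Define $Z(a,m)$ and $S(a,m)$ by
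\[
Z_{aa}=-\sin Z,\quad Z(0,m)=m,\quad Z_a(0,m)=0,\qquad S(a,m):=\int_0^aq(Z(t,m))\,dt,
\]
where subscripts denote partial derivatives. The function $Z$ is even in $a$ and odd in $m$, while $S$ is odd in $a$ and even in $m$. The geodesic through $(\sigma,m)$ with covector $a\,ds$ is
\begin{equation}\label{eq:geod}
t\mapsto\big(\sigma+S(at,m),\,Z(at,m)\big).
\end{equation}
If the covector is changed to $a\,ds+p\,dz$, the derivative of $z(\pm1)$ with respect to $p$ at $p=0$ is $\pm V(a,m)$. Here $V(a,m)=y(1)$, where $y$ is the odd function determined by
\begin{equation}\label{eq:V}
\ddot y=-a^2y\cos Z(at,m),\qquad y(0)=0,\quad\dot y(0)=1.
\end{equation}
For $0<m<\pi$, the first positive zero of $Z(\cdot,m)$ is the quarter period of the pendulum,
\[
\tau(m):=\int_0^{\pi/2}\big(1-\sin^2(m/2)\sin^2\vartheta\big)^{-1/2}\,d\vartheta.
\]
This function is smooth and even on $(-\pi,\pi)$, and $\tau'>0$ on $(0,\pi)$. It satisfies $\tau(0)=\pi/2$, $\tau''(0)>0$ and $\tau(1)<2$. We set $\tau(\pi):=+\infty$ and
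\[
\mathcal A:=\big\{(a,m):0\leq m\leq\pi,\ -1\leq a\leq\min\{\tau(m),\tau(1)\}\big\},\qquad
w:=m^2+\Big|a-\frac\pi2\Big|.
\]

\begin{lemma}\label{lem:pendulum}
On the compact set $\mathcal A$ we have $Z_m\asymp w$, $|Z_a|+|S_m|\lesssim m$ and $V\asymp1$, with absolute constants.
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Let $\e_0>0$ be a small absolute constant, fixed below. We choose $\ell\geq50$, an open interval $I=(\sigma_1,\sigma_2)\supset[-11,11]$ whose closure is not the whole circle, and smooth functions $a,b:\R/\ell\ZZ\to\R$ such that:
\begin{itemize}
\item $0<b\leq1$ on $I$, $b=1$ on $[-11,11]$, and $b=0$ outside $I$;
\item $a=\tau(b)$ on $\bar I$, $-1\leq a<\pi/2$ outside $\bar I$, and $a$ has mean zero;
\item $|a'|+|b'|\leq\e_0$.
\end{itemize}
To obtain them, take a bump function $b$ and let $a=\tau(b)-b_1$. Here $0\leq b_1\leq1+\pi/2$ is smooth and vanishes exactly on $\bar I$. The mean of $a$ can be made zero if the complement of $I$ is long, and a dilation of the variable gives the last condition. Note that $b$ and $a-\pi/2$ are flat at $\sigma_1$ and $\sigma_2$. Let $U$ be a periodic primitive of $a$.

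The midpoints of the trajectories in $B^+$ will fill the smooth annulus
\[
\Omega:=\{(\sigma,m):b(\sigma)\leq m\leq\pi\},\qquad\text{with lower boundary }\ \Gamma:=\{m=b(\sigma)\}.
\]
We write $r:=m-b(\sigma)$. For $(\sigma,m)\in\Omega$ we have $(a(\sigma),m)\in\mathcal A$, and from now on $Z$, $S$, their partial derivatives and $w$ are evaluated at this point when no argument is shown. On $\Omega$, the weight $w$ vanishes only at the two points $\xi_i:=(\sigma_i,0)$.

Given $\psi\in C^\infty(\Omega)$, put $f(\sigma,m):=U(\sigma)+\psi(\sigma,m)$ and, for $\xi\in\Omega$,
\[
\gamma_\xi(t):=\exp_\xi(t\nabla f(\xi)),\qquad
P_\pm(\xi)=(s_\pm,z_\pm):=\gamma_\xi(\pm1),\qquad
J_\pm:=\det DP_\pm.
\]
Here $t\in[-1,1]$, the symbol $D$ denotes differentiation in the coordinates, and $z_\pm$ is lifted to $\R$ along $\gamma_\xi$. A superscript $0$ refers to $\psi=0$. By \eqref{eq:geod} we have $P^0_\pm=(\sigma\pm S,Z)$, whence
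\begin{equation}\label{eq:DP0}
DP^0_\pm=\begin{pmatrix}1\pm a'S_a&\pm S_m\\ a'Z_a&Z_m\end{pmatrix},\qquad
J_\pm^0=Z_m\pm a'(S_aZ_m-S_mZ_a).
\end{equation}
On $\Gamma$ we have $P^0_\pm=(\lambda_\pm(\sigma),0)$, where $\lambda_\pm(\sigma):=\sigma\pm S(a(\sigma),b(\sigma))$. By Lemma~\ref{lem:pendulum}, if $\e_0$ is small then $J^0_\pm\asymp w$ on $\Omega$, and $\lambda_\pm$ are increasing diffeomorphisms of the circle.

\subsection{Correction of the Jacobian}
The transport map will be $P_+\circ P_-^{-1}$, and we need its Jacobian to be smooth across $\{z=0\}$. Define a smooth positive function $\rho$ on $\R/\ell\ZZ$ and an error term $\E[\psi]$ on $\Omega$ by
\[
\rho(\lambda_-(\sigma)):=\frac{\lambda_+'(\sigma)}{\lambda_-'(\sigma)},\qquad
\E[\psi]:=J_+-\rho(s_-)J_-.
\]

\begin{lemma}\label{lem:borel}
If $\e_0$ is small enough, then for every $\delta>0$ there is $\psi\in C^\infty(\Omega)$ such that $\psi=O(r^3)$, $\psi=0$ for $m\geq2$, the function $\E[\psi]$ is flat on $\Gamma$, and
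\begin{equation}\label{eq:small}
|D\psi|+|D^2\psi|\leq\delta w\qquad\text{on }\Omega.
\end{equation}
\end{lemma}
\begin{proof}
We solve $\E[\psi]=0$ in formal powers of $r$, and then cut off.

\noindent\textbf{Step 1.}
Computing the determinant in the basis $\partial_\sigma+b'\partial_m$, $\partial_m$, we find $J^0_\pm=\lambda'_\pm Z_m$ on $\Gamma$. Hence $\E[0]=0$ on $\Gamma$. By \eqref{eq:DP0},
\[
\E[0]=2a'(S_aZ_m-S_mZ_a)+\big(1-\rho(\sigma-S)\big)J^0_-.
\]
This formula extends $\E[0]$ to a smooth function on $B$, even in $m$. It is flat at $\xi_1,\xi_2$, because $a'$ is flat at $\sigma_i$ and $\rho-1$ is flat at $\lambda_-(\sigma_i)$.

\noindent\textbf{Step 2.}
We can write $\E[\psi]=Q(\xi,D\psi,D^2\psi)$ with $Q$ smooth. Let $\Lambda(\sigma)$ be the derivative of $Q$ in its last argument, in the direction $dr\otimes dr$, at the point $((\sigma,b(\sigma)),0,0)$. The metric does not depend on $s$, and $\rho(s_-)=\lambda_+'/\lambda_-'$ at that point. So $\Lambda(\sigma)$ is the value of a fixed continuous function at $(a,b,a',b')(\sigma)$.

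When $a'=b'=0$, we have $\rho(s_-)=1$, and the choice $D^2\psi=t\,dm\otimes dm$ gives $\partial_\sigma P_\pm=(1,0)$ and $\partial_mz_\pm=Z_m\pm tV$. In this case $\Lambda=2V(a,b)$. By Lemma~\ref{lem:pendulum} and compactness, $\Lambda>0$ everywhere if $\e_0$ is small. This fixes $\e_0$.

\noindent\textbf{Step 3.}
Put $\psi^{(2)}:=0$. Let $j\geq3$, and suppose that $\psi^{(j-1)}=O(r^3)$ satisfies
\[
\E[\psi^{(j-1)}]=e_j(\sigma)r^{j-2}+O(r^{j-1})
\]
with $e_j$ smooth. For $j=3$ this holds by Step~1. Adding $\psi_j(\sigma)r^j$ changes the gradient by $O(r^{j-1})$, and the Hessian by $j(j-1)\psi_jr^{j-2}\,dr\otimes dr+O(r^{j-1})$. Gradient and Hessian are $O(r)$ before and after the change. Hence the choice
\[
\psi_j:=-\frac{e_j}{j(j-1)\Lambda},\qquad\psi^{(j)}:=\psi^{(j-1)}+\psi_jr^j
\]
gives $\E[\psi^{(j)}]=O(r^{j-1})$, and the induction continues.

Since $\E[0]$ is even in $m$,
\[
e_3(\sigma)=\partial_m\E[0](\sigma,b(\sigma))=b(\sigma)\int_0^1\partial_m^2\E[0](\sigma,tb(\sigma))\,dt.
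\]
Thus $\psi_3=b\,g_3$, where $g_3$ is smooth and flat at $\sigma_1,\sigma_2$. It follows that $\E[\psi^{(3)}]$ is flat at $\xi_1,\xi_2$, and so $\psi_4(\sigma_i)=0$. By Borel's lemma there is a smooth function with Taylor series $\sum_{j\geq3}\psi_jr^j$ along $\Gamma$. It has the form
\[
\hat\psi=b(\sigma)g_3(\sigma)r^3+g_4(\sigma,r)r^4,\qquad g_4\text{ smooth},\quad g_4(\sigma_i,0)=0,
\]
and $\E[\hat\psi]$ is flat on $\Gamma$.

\noindent\textbf{Step 4.}
Let $\zeta$ be a smooth function equal to $1$ near $0$ and to $0$ on $[1,\infty)$. For $0<\e<1$, set $\psi:=\zeta(r/\e)\hat\psi$. Only \eqref{eq:small} remains to be checked. Let $\Delta$ be the distance to $\{\xi_1,\xi_2\}$. On the support of $\psi$ we have $1/\e\leq1/r$. Therefore, with constants independent of $\e$,
\[
|D\psi|+|D^2\psi|\lesssim b|g_3|r+\big(|\psi_3'|+|g_4|\big)r^2+r^3\lesssim\Delta\,m\,r.
\]
In the second inequality we used $b,r\leq m$ and $|g_3|+|\psi_3'|+|g_4|+r\lesssim\Delta$. Since $mr\leq w$, the bound \eqref{eq:small} holds in a neighborhood of $\{\xi_1,\xi_2\}$ that does not depend on $\e$. Outside that neighborhood $w$ is bounded below, while $r\leq\e$ on the support of $\psi$. So \eqref{eq:small} holds everywhere if $\e$ is small.
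\end{proof}

\subsection{The transport map}
From now on $\psi$ is given by Lemma~\ref{lem:borel}. In particular $D\psi=0$ and $P_\pm=P^0_\pm$ on $\partial\Omega$.

\begin{lemma}\label{lem:homeo}
If $\delta$ is small, then $P_\pm:\Omega\to B^+$ are homeomorphisms, and $J_\pm>0$ on $\Omega\setminus\{\xi_1,\xi_2\}$. The map $P_+\circ P_-^{-1}$ extends to a homeomorphism $T_B$ of $B$ that commutes with the reflection. Both $T_B$ and $T_B^{-1}$ are of class $C^{0,2/3}$, and there is a positive $\varrho\in C^\infty(B)$ such that $(T_B)_\#(\varrho\,ds\,dz)=ds\,dz$.
\end{lemma}
\begin{proof}
\textbf{Step 1.}
The matrices $DP_\pm$ are smooth functions of $(\xi,D\psi,D^2\psi)$. So \eqref{eq:small} gives $|DP_\pm-DP^0_\pm|\leq C\delta w$, with $C$ independent of $\delta\leq1$. For small $\delta$, it follows from \eqref{eq:DP0} and Lemma~\ref{lem:pendulum} that
\begin{equation}\label{eq:DP}
|\partial_\sigma s_\pm|\lesssim1,\qquad
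|\partial_ms_\pm|+|\partial_\sigma z_\pm|\lesssim\sqrt w,\qquad
\partial_mz_\pm\asymp J_\pm\asymp w.
\end{equation}
For fixed $\sigma$, the function $z_\pm$ therefore increases strictly from $0$ to $\pi$ as $m$ goes from $b(\sigma)$ to $\pi$. Integrating in $m$, we also get
\begin{equation}\label{eq:zw}
z_\pm\lesssim m\,w\leq w^{3/2}.
\end{equation}
For $0<z\leq\pi$, the level set $\{z_\pm=z\}$ is a smooth graph over the $\sigma$-circle. Along it $ds_\pm/d\sigma=J_\pm/\partial_mz_\pm>0$, and $s_\pm-\sigma$ is periodic. So $P_\pm$ maps it bijectively onto the circle at height $z$. For $z=0$ the same is true, because $\lambda_\pm$ is a diffeomorphism. Hence $P_\pm$ is a continuous bijection between compact spaces, that is, a homeomorphism.

The map $P_+\circ P_-^{-1}$ preserves each boundary circle of $B^+$, so it extends by reflection to a homeomorphism $T_B$. Near $\{m=\pi\}$ we have $P_\pm=P_\pm^0$. The maps $P^0_\pm$ are smooth on all of $B$, commute with the reflection, and have positive Jacobian on that circle. Thus $T_B$ is a smooth diffeomorphism of $B\setminus\{z=0\}$.

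\noindent\textbf{Step 2.}
For $0<z\leq\pi$ we have $DT_B=DP_+(DP_-)^{-1}$. By \eqref{eq:DP} and \eqref{eq:zw},
\[
|\partial_sT_B|\lesssim1,\qquad|\partial_zT_B|\lesssim w^{-1/2}\lesssim z^{-1/3},
\]
where $w$ is evaluated at $P_-^{-1}(s,z)$. Integration along the coordinate lines shows that $T_B\in C^{0,2/3}$. Exchanging $P_+$ and $P_-$ gives the same for $T_B^{-1}$.

\noindent\textbf{Step 3.}
For $0<z\leq\pi$ we have
\[
\det DT_B-\rho(s)=\frac{\E[\psi]}{J_-}\circ P_-^{-1}.
\]
Consider the functions $g/J_-^j$, with $j\geq0$ and with $g\in C^\infty(\Omega)$ flat on $\Gamma$. They tend to zero at $\Gamma$, since $J_-\gtrsim r^2$. The pull-backs of $\partial_s$ and $\partial_z$ by $P_-$ are smooth vector fields divided by $J_-$, so they preserve this class of functions. Therefore $\det DT_B-\rho(s)$ and all its derivatives tend to zero uniformly as $z\downarrow0$, and by symmetry as $z\uparrow0$. So $\det DT_B$ extends to a smooth positive function $\varrho$ on $B$. The circle $\{z=0\}$ is invariant and negligible, and the change of variables formula on its complement completes the proof.
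\end{proof}

\begin{lemma}\label{lem:optimal}
The homeomorphism $T_B$ is optimal. For each $\xi\in\Omega$, the curve $\gamma_\xi$ is a minimizing geodesic from $P_-(\xi)$ to $P_+(\xi)$, and it is contained in $B^+$.
\end{lemma}
\begin{proof}
Extend $\psi$ by zero to $B^+$, and then evenly to $B$. Then $f=U+\psi$ is a $C^1$ function on $B$, invariant under the reflection. Define
\[
f_-(x):=\max_{\xi\in B}\,[f(\xi)-c(x,\xi)],\qquad
f_+(y):=\min_{\xi\in B}\,[f(\xi)+c(\xi,y)].
\]
Let $x$ be an interior point of $B^+$. Take a maximizer $\xi$ and a minimizing geodesic $\gamma:[-1,0]\to B$ from $x$ to $\xi$. The folding map $(s,z)\mapsto(s,|z|)$, $z\in[-\pi,\pi]$, preserves $f$ and the speed of curves. The folded curve is thus again a minimizing geodesic from $x$ to a maximizer, and we may assume that $\gamma$ lies in $B^+$. The first variation formula gives $\dot\gamma(0)=\nabla f(\xi)$.

We claim that $\xi=(\sigma,m)$ belongs to $\Omega$. If not, then $0\leq m<b(\sigma)$, and $\gamma$ is given by \eqref{eq:geod} with $a=a(\sigma)>\tau(m)$. If $m=0$, it stays on $\{z=0\}$ and cannot contain $x$. If $m>0$, it crosses $\{z=0\}$ transversally at the time $-\tau(m)/a\in(-1,0)$, and so leaves $B^+$. This proves the claim.

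It follows that $\xi=P_-^{-1}(x)$. The same argument applies to $f_+$ and $P_+$. Consequently
\[
f_\pm(P_\pm(\xi))=f(\xi)\pm\tfrac12|\nabla f(\xi)|^2\qquad\text{and}\qquad\gamma_\xi([-1,1])\subset B^+
\]
for every interior point $\xi$ of $\Omega$, and by continuity for every $\xi\in\Omega$.

Put $\varphi:=2f_-$ and $\chi:=2f_+$. Testing both definitions with a midpoint of $x$ and $y$ gives $\chi(y)-\varphi(x)\leq c(x,y)$ for all $x,y\in B$. For $x=P_-(\xi)$ and $y=P_+(\xi)$ we have
\[
\chi(y)-\varphi(x)=2|\nabla f(\xi)|^2=\tfrac12\,\mathrm{length}(\gamma_\xi)^2\geq c(x,y).
\]
So equality holds, and $\gamma_\xi$ is minimizing. By symmetry, \eqref{eq:dual} holds on the whole of $B$.
\end{proof}

\begin{theorem}\label{thm:surface}
For every $n\geq2$ there are a smooth metric on $\TT^n$ and two smooth positive probability densities whose optimal map $T$ is a homeomorphism, with $T,T^{-1}\in C^{0,2/3}$, such that $T(x)\in\Cut(x)$ for some $x$.
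\end{theorem}
\begin{proof}
For $n=2$, take $T_B$ and normalize the two measures of Lemma~\ref{lem:homeo}. If $\sigma\in I$, then $\gamma_{(\sigma,b(\sigma))}$ and its mirror image are distinct minimizing geodesics from $x=(\lambda_-(\sigma),0)$ to $T_B(x)$. For $n>2$, take the product with the identity map of a flat torus.
\end{proof}

\begin{remark}
Halfway through the transport, the mass occupies $\Omega$ and its mirror image, and the lens $\{|z|<b(s)\}$ is empty. The displacement interpolation thus cuts the torus along an arc and later glues it back. This is why it does not provide a homotopy.
\end{remark}

\section{Non-approximability of the optimal transport map}\label{sec:twist}

We now lift $T_B$ to a sphere bundle by parallel transport along the curves $\gamma_\xi$. For the lift to be continuous, the two sides of the cut must produce the same holonomy. We arrange this in such a way that the holonomy, as a function of the starting point, has nonzero degree.

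\subsection{A connection with holonomy of degree one}
Let $X:=B\times\Sp^1$ with the product metric, and let $\theta$ be the coordinate on $\Sp^1$. We regard $\Sp^3$ as the group of unit quaternions, and $\Sp^2$ as the unit sphere of the space $\operatorname{Im}\mathbb H$ of imaginary quaternions. Given a smooth $\operatorname{Im}\mathbb H$-valued one-form $A$ on $X$, we define a smooth map $H:\Omega\times\Sp^1\times[-1,1]\to\Sp^3$ by
\begin{equation}\label{eq:H}
\partial_tH=A_{(\gamma_\xi(t),\theta)}(\dot\gamma_\xi(t),0)\,H,\qquad H(\xi,\theta,-1)=1.
\end{equation}
We also define $R:X\to\Sp^3$ by
\[
R(x,\theta):=\begin{cases}H(P_-^{-1}(x),\theta,1)&\text{if }x\in B^+,\\ 1&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:degree}
There is a form $A$, supported in the interior of $B^+\times\Sp^1$, for which $R$ is Lipschitz and has degree $\pm1$.
\end{lemma}
\begin{proof}
\textbf{Step 1.}
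Write $\gamma_\sigma:=\gamma_{(\sigma,b(\sigma))}$ and $O:=\{|s|<1,\ 0<z<1\}\subset B$. The curves $\gamma_\sigma$ are given by \eqref{eq:geod} and satisfy $|\dot s|<10$. So they miss $O$ unless $\sigma\in[-11,11]$. For such $\sigma$ we have $b=1$ and $a=\tau(1)$, and $\gamma_\sigma$ rises from height $0$ to height $1$ and comes back.

Define $\beta:(0,1)\to(0,10)$ by $\beta(Z(t,1))=S(t,1)$ for $0<t<\tau(1)$. It is smooth and $\beta'<0$. Hence
\[
y_1:=s-\beta(z),\qquad y_2:=s+\beta(z)
\]
are coordinates on $O$. The function $y_2$ equals $\sigma$ on the rising half $t\in(-1,0)$ of $\gamma_\sigma$, and $y_1$ equals $\sigma$ on the falling half $t\in(0,1)$. In particular, the rising halves cover $O$ exactly once.

Choose a smooth map $G:X\to\Sp^3$ of degree one, equal to $1$ outside a closed ball contained in $O\times\Sp^1$. In the coordinates $(y_1,y_2,\theta)$ set
\[
A:=(\partial_{y_1}G)\,G^{-1}\,dy_1,
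\]
and extend $A$ by zero. Along the rising halves the coefficient in \eqref{eq:H} is $(\frac{d}{dt}G)G^{-1}$. Along the falling halves it vanishes. Therefore, for $\xi=(\sigma,b(\sigma))\in\Gamma$,
\begin{equation}\label{eq:Hbdry}
H(\xi,\theta,t)=G(\gamma_\sigma(t),\theta)\quad\text{if }t\leq0,\qquad H(\xi,\theta,t)=1\quad\text{if }t\geq0.
\end{equation}

\noindent\textbf{Step 2.}
If $m=\pi$, the curve $\gamma_\xi$ stays on $\{z=\pi\}$ and $H=1$. Together with \eqref{eq:Hbdry}, this shows that $R=1$ on $\partial B^+\times\Sp^1$. The curves $\gamma_{\xi_1},\gamma_{\xi_2}$ lie on $\{z=0\}$, so $H=1$ also for $\xi$ near $\xi_1$ or $\xi_2$. Away from these two points, $P_-$ is a local diffeomorphism up to the boundary. Hence $R$ is Lipschitz.

\noindent\textbf{Step 3.}
Let $\Theta$ be the volume form of $\Sp^3$ with total mass one. We apply Stokes' theorem to the closed form $H^*\Theta$ on $\Omega\times\Sp^1\times[-1,1]$. The faces $\{t=-1\}$ and $\{m=\pi\}$ contribute nothing, since $H$ is constant on them. By \eqref{eq:Hbdry}, the face over $\Gamma$ contributes $\pm\int_XG^*\Theta=\pm1$. The face $\{t=1\}$ contributes $\pm\int_XR^*\Theta=\pm\deg R$. The total is zero, so $\deg R=\pm1$.
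\end{proof}

\subsection{The lower bounds}

\begin{theorem}\label{thm:main}
Let $n\geq5$ and $M=\TT^{n-2}\times\Sp^2$. There are a smooth Riemannian metric on $M$, probability measures $\mu,\nu$ with smooth positive densities, and a constant $c_0>0$, such that the $W_2$-optimal map $T$ from $\mu$ to $\nu$ has the following properties.
\begin{enumerate}
\item[(i)] $T$ is a homeomorphism, and $T,T^{-1}\in C^{0,2/3}$.
\item[(ii)] Every continuous map $\Phi:M\to M$ homotopic to the identity satisfies
\[
\sup_Md(\Phi,T)\geq c_0.
\]
In particular, $T$ is not homotopic to the identity and is not a uniform limit of flows.
\item[(iii)] If such a map $\Phi$ is $L$-Lipschitz, then $\int_Md(\Phi,T)^2\,d\mu\geq c_0L^{-3}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We treat $n=5$ in three steps, and then the higher dimensions. Let $A$ and $R$ be as in Lemma~\ref{lem:degree}, and let $M=X\times\Sp^2$, with points $(p,e)$.

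\noindent\textbf{Step 1.}
Define a smooth metric on $M$ and a map $T:M\to M$ by
\[
|(\dot p,\dot e)|^2:=|\dot p|_X^2+\big|\dot e-[A(\dot p),e]\big|^2,\qquad
T(p,e):=\big((T_B\times\Id)(p),\ R(p)\,e\,R(p)^{-1}\big),
\]
where $[\cdot,\cdot]$ is the commutator of quaternions. Property (i) follows from Lemmas~\ref{lem:homeo} and~\ref{lem:degree}. Let $\mu$ and $\nu$ be the normalizations of $\varrho\,ds\,dz\,d\theta\,de$ and $ds\,dz\,d\theta\,de$, where $de$ is the area measure of $\Sp^2$. Since $T$ acts on the spheres by rotations, Lemma~\ref{lem:homeo} gives $T_\#\mu=\nu$.

\noindent\textbf{Step 2.}
We check that $T$ is optimal. The projection $M\to B$ is $1$-Lipschitz. Let $p=(x,\theta)$ with $x=P_-(\xi)\in B^+$, and put $e(t):=H(\xi,\theta,t)\,e\,H(\xi,\theta,t)^{-1}$. By \eqref{eq:H} we have $\dot e=[A(\dot\gamma_\xi,0),e]$. So the curve $(\gamma_\xi(t),\theta,e(t))$ joins $(p,e)$ to $T(p,e)$ and has the same length as $\gamma_\xi$. If $x\notin B^+$, we use the reflected geodesic, which misses the support of $A$, and keep $e$ constant. In both cases Lemma~\ref{lem:optimal} yields
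\[
d_M\big((p,e),T(p,e)\big)=d_B(x,T_B(x)).
\]
Hence the potentials of $T_B$, composed with the projection, satisfy \eqref{eq:dual} for $T$.

\noindent\textbf{Step 3.}
Let $\Pi:M\to\Sp^2$ be the projection, and fix $e\in\Sp^2$. The map $\Pi\circ T(\cdot,e):X\to\Sp^2$ is the composition of $R$ with the Hopf fibration $\Sp^3\ni v\mapsto vev^{-1}$. If it were null-homotopic, the homotopy lifting property would deform $R$ into a map with values in a single fiber. Then $\deg R$ would be zero, contrary to Lemma~\ref{lem:degree}.

If instead $\Phi$ is homotopic to the identity, then $\Pi\circ\Phi(\cdot,e)$ is null-homotopic. Two maps into a sphere that are nowhere antipodal are homotopic. So there is $p_e\in X$ with
\[
\Pi(\Phi(p_e,e))=-\Pi(T(p_e,e)).
\]
Since $\Pi$ is Lipschitz, this proves (ii).

Suppose now that $\Phi$ is $L$-Lipschitz. It has degree one, so it is onto, and $L\geq1$. The maps $\Pi\circ\Phi(\cdot,e)$ and $\Pi\circ T(\cdot,e)$ are then $CL$-Lipschitz, because $R$ is Lipschitz. Their values remain at an angle at least $\pi/2$ on a ball of radius $c_2/L$ around $p_e$, with $c_2>0$ independent of $e$ and $\Phi$. As $\dim X=3$,
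\[
\int_Xd\big(\Phi(p,e),T(p,e)\big)^2\,dp\gtrsim L^{-3}.
\]
Integration in $e$ gives (iii), since the density of $\mu$ is bounded below.

For $n>5$, take the product with the identity map of a flat torus $\TT^{n-5}$, endowed with the uniform measure. Steps~1 and~2 are unchanged, and Step~3 applies to each slice $X\times\{e\}\times\{y\}$ with $y\in\TT^{n-5}$.
\end{proof}

\begin{remark}
The error estimate of \cite[Remark~8]{SF} involves the mean squared error $\kappa$ of a trained flow and an upper bound for its Lipschitz constant. That bound diverges as the regularization is removed. In the example above, the Lipschitz constant itself is at least $(c_0/\kappa)^{1/3}$, for every system and every training procedure.
\end{remark}

\begin{remark}
One can replace $\Sp^2$ by $\Sp^3$, the commutator $[A(\dot p),e]$ by $A(\dot p)e$, and conjugation by left multiplication. Steps~1 and~2 then give an optimal homeomorphism of $\TT^3\times\Sp^3$, between smooth positive densities, whose $\Sp^3$-component has degree $\pm1$ on $\TT^3\times\{1\}$. So an optimal homeomorphism can even act nontrivially on real homology.
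\end{remark}

\section*{Conclusions}
The isotopy and approximation results of \cite{SF} extend to all optimal homeomorphisms of closed Riemannian manifolds that are H\"older continuous with exponent greater than $2/3$ (Theorem~\ref{thm:positive}). In every dimension $n\geq5$ both results fail at the exponent $2/3$, even for a smooth metric and smooth positive densities (Theorem~\ref{thm:main}). The stay-away property has the same threshold in every dimension $n\geq2$ (Theorem~\ref{thm:surface}). We have not determined whether, in dimensions $2$, $3$ and $4$, an optimal homeomorphism can fail to be a uniform limit of flows.

\appendix
\section{Proof of Lemma~\ref{lem:pendulum}}\label{app}

The functions $Z_a$ and $S_m$ are smooth and odd in $m$, so $|Z_a|+|S_m|\lesssim m$. For the other two claims we may assume $a\geq0$, since $Z_m$ and $V$ are even in $a$, and $w\asymp1$ when $|a|\leq1$.

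Let $0<m<\pi$ and $0<a\leq\tau(m)$. Then $Z_a(a,m)<0$. The solution of \eqref{eq:V} is $y(t)=-Z_a(at,m)/(a\sin m)$, so $V(a,m)>0$. In the remaining cases,
\[
V(0,m)=1,\qquad V(a,0)=\frac{\sin a}{a},\qquad V(a,\pi)=\frac{\sinh a}{a}.
\]
Hence $V$ is positive on $\mathcal A$, and $V\asymp1$ by compactness.

As functions of $a$, both $Z_a$ and $Z_m$ solve $y''=-y\cos Z$. Their Wronskian $Z_aZ_{am}-Z_mZ_{aa}$ is therefore equal to its initial value $\sin m$. So, for $0<m<\pi$, the quotient $Z_m/Z_a$ is increasing on $(0,\tau(m)]$. Differentiating the identity $Z(\tau(m),m)=0$ shows that its value at $a=\tau(m)$ is $-\tau'(m)<0$. Hence $Z_m>0$ on that interval. Moreover
\[
Z_m(0,m)=1,\qquad Z_m(a,0)=\cos a,\qquad Z_m(a,\pi)=\cosh a.
\]
Thus $Z_m>0$ on $\mathcal A\setminus\{(\pi/2,0)\}$, and it suffices to prove $Z_m\asymp w$ near $(\pi/2,0)$.

Conservation of energy gives $Z_a(\tau(m),m)=-2\sin(m/2)$. Therefore
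\[
Z_m(\tau(m),m)=2\sin(m/2)\,\tau'(m)\asymp m^2
\]
for small $m$. Since $Z_{am}(\pi/2,0)=-1$, it follows that $Z_m(a,m)\asymp m^2+(\tau(m)-a)$ for $(a,m)\in\mathcal A$ near $(\pi/2,0)$. Finally, $\tau(m)-a\geq0$ and $\tau(m)-\pi/2=O(m^2)$, so this quantity is comparable to $m^2+|a-\pi/2|=w$. \qed

\end{document}
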